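# Generalisation at a Given VC-Entropy: The Exact Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large the error of a hypothesis consistent with $m$ random examples can be, given only the VC-entropy of the class (the mean logarithm of the number of dichotomies) on $M$ random points. The answer is an explicit curve, exact as $m\to\infty$ with $M/m$ and the entropy per example held fixed. For $M=m$ the worst error equals the entropy in bits per example, and an instance of the "abstract perceptron" of Kowalczyk and Ferra attains it. To leading order, the entropy can replace $\ln|H|$ in the Occam bound if and only if $M/m\ge 1/\ln 2$. We also show that the uniformity postulate of Kowalczyk and Ferra gives a trivial bound unless the zero error pattern is exempted. With that exemption, and the postulate assumed at all sample sizes, the leading term of their sample complexity drops from $6.9\times$ to $2\times$ VC-dimension, and no further.

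## 1 Introduction

Classical estimates of the error of consistent learning count the dichotomies which a hypothesis class implements on a sample [1, 15]. Kowalczyk and Ferra [8] argued that this count should be taken on a random sample rather than on the least favourable one. Under an additional postulate of uniformity they derived perfect generalisation from about $6.9\times$ VC-dimension examples. They also proposed an "abstract perceptron" as a system which might learn despite infinite VC-dimension. Their paper leaves two questions open: $(i)$ how much generalisation the count on a random sample guarantees by itself, and $(ii)$ which systems satisfy the postulate, and what the right constant is for them.

Our main result answers $(i)$ for the VC-entropy measured at any one sample size. We prove a finite-sample upper bound and construct networks which attain it asymptotically, under a continuous input distribution. The usual comparison of the training sample with a ghost sample does not give the right constants here. We use instead an interpolation which gradually exchanges training points for points on which dichotomies are counted. Question $(ii)$ has a short answer for classes of finite VC-dimension, given in Section 4.

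## 2 An Unrestricted Model of Consistent Learning

We follow the notation of [8]. Let $(X,\mu)$ be a probability space, $H$ a class of measurable functions $X\to\{0,1\}$, and $t\in H$ the target. Write $er(h)=\int|t-h|\,d\mu$. For $\vec x\in X^n$ let $\pi_{t,\vec x}(H)\subset\{0,1\}^n$ be the set of *error patterns* $(|t-h|(x_i))_{i\le n}$, $h\in H$. Its cardinality $N(\vec x)$ is the number of dichotomies of $\vec x$. The *VC-entropy* and the average density of dichotomies are

$$S(n)\stackrel{def}{=}\int\ln N(\vec x)\,\mu^n(d\vec x),\qquad \overline{\Pr}(n)\stackrel{def}{=}2^{-n}\int N(\vec x)\,\mu^n(d\vec x).$$

By Jensen's inequality $S(n)\le\ln(2^n\overline{\Pr}(n))$, so every upper bound in terms of $S$ gives one in terms of $\overline{\Pr}$. If $H$ has VC-dimension $d$, Sauer's lemma gives $N(\vec x)\le\Phi(d,n)\stackrel{def}{=}\sum_{i\le d}\binom ni$.

Let $Q^\epsilon(m)$ be the set of $m$-samples on which some $h\in H$ with $er(h)\ge\epsilon$ agrees with $t$. The *sample complexity* $m_L(\delta,\epsilon)$ is the least $m>0$ with $\mu^m(Q^\epsilon(m))\le\delta$. We assume throughout that $Q^\epsilon(m)$ and the sets $\{\vec x\,;\,v\in\pi_{t,\vec x}(H)\}$ are measurable.

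For $K>0$ put

$$\sigma=\sigma(K)\stackrel{def}{=}\min_{0<p\le1}\,[K\ln(1+p)-\ln p]=\begin{cases}K\ln2,&K\le2,\\ K\ln K-(K-1)\ln(K-1),&K\ge2.\end{cases}\tag{1}$$

The minimum is attained at $p=1$ and at $p=1/(K-1)$, respectively. Define $\mathcal E_K(s)=1$ for $s\ge\sigma$, and for $0\le s\le\sigma$ let

$$\mathcal E_K(s)\stackrel{def}{=}\begin{cases}s/\sigma,&\sigma\le1,\\ 1-e^{-s},&\sigma>1,\ s\le\sigma-1,\\ 1-(\sigma-s)\,e^{1-\sigma},&\sigma>1,\ s\ge\sigma-1.\end{cases}\tag{2}$$

This function is continuous in $(K,s)$ and non-decreasing in $s$. Its first case is the range $K\le1/\ln2$. Finally, let $c_n=1+1/(2\sqrt n)$.

**Theorem 1** *Let $m,M\ge1$ be integers, $K=M/m$ and $s=c_MS(M)/m$. Then for all $\eta>0$ and $\epsilon>0$*

$$\mu^m\big(Q^{\mathcal E_K(s)+\eta}(m)\big)\le2e^{-m\eta^2/2},\tag{3}$$

$$\mu^m\big(Q^\epsilon(m)\big)\le2\exp\Big(\frac{c_MS(M)}{\min(1,K\ln2)}-m\epsilon\Big).\quad\Box\tag{4}$$

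The Appendix contains the proof. Estimate (3) describes the whole curve, while (4) is the more accurate one for small errors.

**Corollary 2** *Each of the following holds with probability at least $1-\delta$, simultaneously for all $h\in H$ consistent with the training sample $\vec x\in X^m$:*

$$er(h)\le\frac{c_m\,S(m)/\ln2+\ln(2/\delta)}{m},\tag{5}$$

$$er(h)\le\frac{c_M\,S(M)+\ln(2/\delta)}{m}\qquad\text{for a given }M\ge m/\ln2.\tag{6}$$

*With probability at least $1-2\delta$, (5) holds with $S(m)/\ln2$ replaced by $\big(\sqrt{\log_2N(\vec x)}+\sqrt{2\ln(1/\delta)}\big)^2$.* $\Box$

The last form needs only the number of dichotomies of the training sample itself.

**Proof.** Estimates (5) and (6) are cases of (4). For $Z=\log_2N(\vec x)$ we have $\mathbf EZ=S(m)/\ln2$, and it is proved in [2] that $\Pr(Z\le\mathbf EZ-u)\le e^{-u^2/(2\mathbf EZ)}$ for $u>0$. So with probability at least $1-\delta$ we have $Z\ge\mathbf EZ-\sqrt{2\,\mathbf EZ\ln(1/\delta)}$, which implies $\sqrt{\mathbf EZ}\le\sqrt Z+\sqrt{2\ln(1/\delta)}$. Q.E.D.

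## 3 Extremal feedforward networks

We now show that the curve (2) cannot be lowered anywhere.

We begin with the *abstract perceptron* of [8]. In such a class, a new random point increases the size of the largest shattered subsample by one with certainty while that size is below $m_1$. After that it does so with probability $\rho$, until the size reaches $m_2$.

An instance with $m_1=0$ and $m_2=\infty$ is given by the uniform measure on $[0,1]$, the target $t=0$, and the indicators of all Borel subsets of $[0,\rho)$. Here $S(m)=\rho m\ln2$. The indicator of $[0,\rho)$ with the training points removed is always consistent, and its error is

$$\rho=\frac{S(m)}{m\ln2}.$$

Thus the leading term of (5) is attained for every $m$. For this class the factor $\overline{\Pr}(2m)(3/2)^{2m}$, which governs the bound of [8], equals $(3(1+\rho)/4)^{2m}$ and tends to zero if $\rho<1/3$. Nevertheless $m_L(\delta,\epsilon)=\infty$ for all $\epsilon\le\rho$ and $\delta<1$.

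For the whole curve we combine an abstract perceptron with a finite family of independent hypotheses.

**Theorem 3** *Fix $K>0$ and $0<s\le\sigma(K)$, and let $m,M\to\infty$ with $M/m\to K$. There are classes $H_m$ of finite VC-dimension, on cubes with the uniform measure, such that*

*(a) $S(M)\le(s+o(1))\,m$;*

*(b) every hypothesis other than the target has error exactly $\mathcal E_K(s)$;*

*(c) with probability tending to 1, one of these hypotheses is consistent with a random $m$-sample.* $\Box$

**Proof.** According to the three cases of (2), set

$$(\rho,r)=(s/\sigma,\ 0),\qquad(0,\ 1-e^{-s}),\qquad(s-\sigma+1,\ 1-e^{1-\sigma}).$$

In each case

$$\rho+(1-\rho)r=\mathcal E_K(s),\qquad\rho\sigma-(1-\rho)\ln(1-r)=s.\tag{7}$$

Let

$$k=\lceil\rho m+m^{2/3}\rceil,\qquad L=\big\lceil m\,(1-r)^{-(1-\rho)m-m^{2/3}}\big\rceil,$$

and let $X=[0,1]^{L+1}$, with coordinates $\xi_0,\dots,\xi_L$. The class $H_m$ consists of $t=0$ and the indicators $h_{F,l}$ of the sets

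$$\{\xi_0<\rho,\ \xi_0\notin F\}\ \cup\ \{\xi_0\ge\rho,\ \xi_l<r\},\qquad F\subset[0,1],\ |F|\le k,\ 1\le l\le L.$$

Each $h_{F,l}$ is a Boolean function of at most $2k+2$ threshold units. The first identity in (7) gives (b).

Suppose a sample $\vec x$ has $J$ points with $\xi_0<\rho$. Then for every $0<p\le1$

$$N(\vec x)\le1+L\,\Phi(k,J)\le2L\,p^{-k}(1+p)^J.$$

The first bound is polynomial in $J$, so the VC-dimension is finite. In the second we take the minimising $p$ from (1) and average the logarithm over $M$-samples:

$$S(M)\le\ln(2L)-k\ln p+\rho M\ln(1+p)=m\,[\rho\sigma-(1-\rho)\ln(1-r)]+o(m).$$

By (7) this is (a).

For an $m$-sample, Chebyshev's inequality gives $|J-\rho m|\le m^{2/3}$ with probability tending to 1. Condition on values of $\xi_0$ for which this holds. Then $F$ can be chosen to contain all $J$ values below $\rho$. With this $F$, the $L$ events "$h_{F,l}$ is consistent" are independent, and each has probability $(1-r)^{m-J}\ge m/L$. All of them fail with probability at most $e^{-m}$, which proves (c). Q.E.D.

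Theorems 1 and 3 together identify $\mathcal E_K(s)$ as the worst limiting error of consistent learning subject to $M/m\to K$ and $S(M)\le(s+o(1))m$. As $s\to0$ we have $\mathcal E_K(s)\sim s/\min(1,K\ln2)$. Hence the coefficient in (4) is asymptotically optimal for every $K$, and (6) fails for every smaller fixed ratio $M/m$.

For the double sample used in [8] the curve is

$$\mathcal E_2(s)=\begin{cases}1-e^{-s},&0\le s\le\ln4-1,\\ 1-\frac e4(\ln4-s),&\ln4-1\le s\le\ln4.\end{cases}$$

Up to error $1-e/4\approx0.32$, no class does worse than a finite class of the same entropy can. Beyond that point our extremal class acquires an abstract perceptron as a component.

As an example, consider the condition $\overline{\Pr}(2m)(3/2)^{2m}\to0$, from which [8] obtains perfect generalisation under the postulate. Without the postulate it guarantees limiting error at most $\mathcal E_2(2\ln\frac43)\approx0.449$. The construction above with $\rho=0$ satisfies the condition and has error $r$, for any $r<7/16=0.4375$.

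## 4 The restricted model revisited

The postulate of $(\mu^n,C)$-uniformity in [8] requires that for all $V\subset\{0,1\}^n$

$$\int|\pi_{t,\vec x}(H)\cap V|\,\mu^n(d\vec x)\le C\,|V|\,\overline{\Pr}(n).\tag{8}$$

Since $t\in H$, the zero pattern is always present, and $V=\{0\}$ gives $C\,\overline{\Pr}(n)\ge1$. The bound of [8, Theorem 1] is then at least 1. Its authors remark that their proof needs (8) only for certain sets $V$. The smallest possible repair is to exempt the zero pattern.

**Theorem 4** *Let $H$ have VC-dimension $1\le d<\infty$. Suppose (8) holds, with one constant $C\ge1$, for all $n$ and all $V$ not containing $0$. Then every hypothesis has error $0$ or $1/2$, and for all $\epsilon>0$ and $0<\delta<1$*

$$m_L(\delta,\epsilon)\le2d+2\sqrt{d\Lambda}+2\Lambda,\qquad\Lambda=\ln(2C/\delta).\tag{9}$$

*For every $d\ge1$ there is such a class, with $C=1$, for which $m_L(\delta,\epsilon)\ge2d$ whenever $\epsilon\le1/2$ and $\delta<1/2$.* $\Box$

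**Proof.** Let $P_n(v)$ be the probability that $v\in\pi_{t,\vec x}(H)$. The assumption is equivalent to $P_n(v)\le C\,\overline{\Pr}(n)$ for all $v\ne0$. It therefore implies $P_n(v)\le C2^{-n}\Phi(d,n)$ for these $v$.

A hypothesis of error $a>0$ gives

$$a(1-a)^{n-1}\le P_n(0,\dots,0,1),\qquad a^n\le P_n(1,\dots,1).$$

Taking $n$-th roots and letting $n\to\infty$, we get $1-a\le\frac12$ and $a\le\frac12$. So $a=\frac12$.

Every sample in $Q^\epsilon(m)$ thus admits a consistent hypothesis which errs on a further random point with probability $\frac12$. For $n=m+1\ge2d$, Hoeffding's inequality yields

$$\mu^m(Q^\epsilon(m))\le2P_n(0,\dots,0,1)\le2C\,2^{-n}\Phi(d,n)\le2C\,e^{-(n-2d)^2/(2n)}.$$

This is at most $\delta$ once $n\ge2d+\Lambda+\sqrt{\Lambda^2+4d\Lambda}$, and (9) follows.

For the example take $[0,1]$ with the uniform measure, and let $g$ be the indicator of $[0,\frac12]$. Let $H$ consist of $t=0$ and all functions differing from $g$ in at most $d-1$ points. Any $d$ points of $[0,\frac12]$ are shattered. On $d+1$ points there are at most $\Phi(d-1,d+1)+1<2^{d+1}$ dichotomies. So the VC-dimension is $d$.

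The vector $g(\vec x)$ is uniform on $\{0,1\}^n$. Hence $P_n(v)=2^{-n}\Phi(d-1,n)\le\overline{\Pr}(n)$ for $v\ne0$, and we may take $C=1$. For $\epsilon\le\frac12$ we have $\mu^m(Q^\epsilon(m))=2^{-m}\Phi(d-1,m)$, which is at least $\frac12$ when $m\le2d-1$. Q.E.D.

In particular, the repaired postulate excludes every network of finite VC-dimension which has a hypothesis of error strictly between $0$ and $\frac12$. The factor 2 in the example has the same binomial origin as Cover's capacity [4]. The example also satisfies every weaker version of the postulate, so none of those can give a constant below 2.

## 5 Discussion

Theorem 1 is optimal among bounds which use the entropy at a single sample size. More information, such as the entropy at all sizes or the model-specific parameters of [9], may give better bounds. We do not claim that the confidence term in (3) is optimal. The networks of Theorem 3 have constrained weights and, when $r>0$, exponentially many inputs. They give no lower bound for the ordinary multilayer perceptron.

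We next compare with earlier estimates. For small errors these take the form $\epsilon\approx c\cdot(\text{log-count on }Km\text{ points})/m$.

- The double-sample bound of [1] has $K=2$ and $c=2/\ln2$.
- Longer ghost samples were used in [3, 13], and [10] evaluates the resulting hypergeometric tail exactly. The probability that $\epsilon(M-m)$ errors all miss the training sample is about $(1-1/K)^{\epsilon(M-m)}$, so this method gives $c=1/[(K-1)\ln\frac K{K-1}]$.
- For the entropy itself, the information-theoretic argument of [14] bounds the expected error with $K=2$ and $c=1/\ln2$.
- Bounds in terms of the average count convert to bounds in terms of the entropy, at a further cost, through the inequality $\ln(2^n\overline{\Pr}(n))\le S(n)/\ln2$ of [2].

| $K$ | $1$ | $1/\ln2$ | $2$ | $4$ |
|---|---|---|---|---|
| $c$ from the hypergeometric tail | $\infty$ | 1.91 | 1.44 | 1.16 |
| optimal $c$ for the entropy | 1.44 | 1 | 1 | 1 |

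Several ingredients have precedents. Vapnik and Chervonenkis showed that a positive limiting entropy rate corresponds to a shattered set of positive measure (see [15]). Hypotheses with independent errors are the standard witnesses for the finite-class bound, cf. [7]. The interpolation method comes from spin glass theory [6], and its version with a Poisson number of constraints from [5]. The ratio $1/\ln2$ between two sampling rates was suggested by the inequalities of Samorodnitsky [12]. To our knowledge the interpolated quantity (12) and the curve (2) are new.

## 6 Conclusions

We have found the asymptotically exact worst error of consistent learning for a given VC-entropy on a sample proportional to the training sample. When the two samples have the same size, one bit of entropy per example permits one unit of error, and an abstract perceptron is a worst case.

A positive entropy per example, however small, never guarantees perfect generalisation by itself. For classes of finite VC-dimension the repaired uniformity postulate does guarantee it, from about $2\times$ VC-dimension examples, but only by forcing every non-zero error to equal $\frac12$.

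## 7 Appendix: Proof of Theorem 1

Replacing each $h$ by $|t-h|$, we may assume $t=0$. Let $D=\{(p,q)\in[0,1]^2\,;\,p+q\ge1\}$. Call a triple $(\theta,A,B)$ with $\theta,A>0$ *admissible* if

$$\frac{p^\theta-1}{\theta}+Aq\le B+K\ln(p+q)\qquad\text{for all }(p,q)\in D.\tag{10}$$

In Stages 1–3 we show that every admissible triple gives

$$\mu^m(Q^\epsilon(m))\le2\exp\big(\theta\,[\,c_MS(M)+m(B-A\epsilon)\,]\big).\tag{11}$$

In Stage 4 we choose the triples.

**Stage 1: interpolation.** Assume for now that $H$ is finite. For finite sequences $\vec x,\vec y$ of points of $X$ and for $\beta\ge0$ define

$$U(\vec x,\vec y,\beta)\stackrel{def}{=}\sum_v\max\{e^{\beta\,er(h)}\,;\ h\in H,\ h(\vec x)=0,\ h(\vec y)=v\}.\tag{12}$$

Here $v$ runs over the binary vectors of the same length as $\vec y$, and $\max\emptyset=0$. Since $0\in H$, we have $U\ge1$. Each non-empty maximum is attained by a hypothesis $h_v$ of largest error, which can be chosen independently of $\beta$.

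A *Poisson sample of mean $a$* is a sequence of independent points with law $\mu$, whose length is Poisson with mean $a$. For such a sample $\vec x$ and a bounded measurable $\phi$, termwise differentiation gives

$$\frac d{da}\mathbf E\,\phi(\vec x)=\mathbf E\int[\phi(\vec x,z)-\phi(\vec x)]\,\mu(dz).\tag{13}$$

Let $\vec x$ and $\vec y$ be independent Poisson samples of means $a$ and $b$, and put

$$G(a,b,\beta)=\mathbf E_{\vec y}\ \frac1\theta\ln\mathbf E_{\vec x}\,U(\vec x,\vec y,\beta)^\theta.$$

The value of $U$ depends on each sample only through the set of cells it visits in the finite partition of $X$ generated by $H$. Both expectations are therefore finite sums with smooth weights, and $G$ is smooth.

For $z\in X$ and $i\in\{0,1\}$, let $u_i(v)$ be the maximum in (12) under the additional constraint $h(z)=i$. Put

$$p=\frac1U\sum_vu_0(v),\qquad q=\frac1U\sum_vu_1(v).$$

Since $U=\sum_v\max(u_0(v),u_1(v))$, we have $(p,q)\in D$. Appending $z$ to $\vec x$ multiplies $U$ by $p$. Appending $z$ to $\vec y$ multiplies $U$ by $p+q$. Moreover $e^{\beta\,er(h_v)}h_v(z)\le u_1(v)$, so

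$$\frac{\partial U}{\partial\beta}=\int\sum_ve^{\beta\,er(h_v)}\,h_v(z)\,\mu(dz)\le U\int q\,\mu(dz).$$

For fixed $\vec y$, write $\langle\cdot\rangle$ for the average over $\vec x$ with weight $U^\theta/\mathbf E_{\vec x}U^\theta$. The three facts above, together with (13) and Jensen's inequality, give

$$\frac{\partial G}{\partial a}=\mathbf E_{\vec y}\int\Big\langle\frac{p^\theta-1}\theta\Big\rangle\,\mu(dz),\qquad\frac{\partial G}{\partial\beta}\le\mathbf E_{\vec y}\int\langle q\rangle\,\mu(dz),$$

$$\frac{\partial G}{\partial b}=\mathbf E_{\vec y}\int\frac1\theta\ln\big\langle(p+q)^\theta\big\rangle\,\mu(dz)\ \ge\ \mathbf E_{\vec y}\int\langle\ln(p+q)\rangle\,\mu(dz).$$

Let $f(\tau)=G(\tau,\,K(m-\tau),\,A\tau)$ for $0\le\tau\le m$. By (10),

$$f'(\tau)\le\mathbf E_{\vec y}\int\Big\langle\frac{p^\theta-1}\theta+Aq-K\ln(p+q)\Big\rangle\,\mu(dz)\le B.$$

At $\tau=0$ the sample $\vec x$ is empty and $\beta=0$, so $U=N(\vec y)$. At $\tau=m$ the sample $\vec y$ is empty, so $U=e^{Am\,w(\vec x)}$, where $w(\vec x)$ is the largest error of a hypothesis consistent with $\vec x$. The inequality $f(m)\le f(0)+Bm$ therefore reads

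$$\mathbf E\,e^{\theta Am\,w(\vec x)}\le\exp\big(\theta\,[\,\mathbf E\,S(\nu)+Bm\,]\big),\tag{14}$$

where $\vec x$ is a Poisson sample of mean $m$ and $\nu$ is a Poisson variable of mean $M$.

**Stage 2: fixed sample sizes.** The Loomis–Whitney inequality [11] states that $|V|^{n-1}\le\prod_{i=1}^n|V_i|$ for $V\subset\{0,1\}^n$, where $V_i$ is the projection of $V$ omitting coordinate $i$. Taking logarithms and averaging, we obtain $(n-1)S(n)\le nS(n-1)$. Since $S$ is also non-decreasing, $S(n)\le S(M)\max(1,n/M)$ for all $n$. We have $\mathbf E(\nu-M)_+=\frac12\mathbf E|\nu-M|\le\frac12\sqrt M$, and so

$$\mathbf E\,S(\nu)\le c_MS(M).$$

Next, $\mu^n(Q^\epsilon(n))$ is non-increasing in $n$, and a Poisson variable of integer mean $m$ has median $m$. For the Poisson sample $\vec x$ this gives

$$\Pr(w(\vec x)\ge\epsilon)\ge\tfrac12\,\mu^m(Q^\epsilon(m)).$$

Markov's inequality applied to (14) now proves (11) for finite $H$.

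**Stage 3: infinite classes.** Fix $0<\epsilon'<\epsilon$ and draw $\vec z=(z_1,\dots,z_R)$ from $\mu^R$. The functions $i\mapsto h(z_i)$ form a finite class on $\{1,\dots,R\}$, which we equip with the uniform measure. Apply (11) to this class at level $\epsilon'$, average over $\vec z$, and let $R\to\infty$.

On the right, the entropy of the finite class is the average of $\ln N(z_{i_1},\dots,z_{i_M})$ over all index tuples. It lies in $[0,M\ln2]$. Its first two moments tend to $S(M)$ and $S(M)^2$, because $2M$ random indices are distinct with probability tending to 1. It therefore converges in probability to $S(M)$. By bounded convergence, the averaged right side tends to the right side of (11) at level $\epsilon'$.

On the left, the $m$ training indices are distinct with probability tending to 1, and by symmetry we may then take them to be $1,\dots,m$. Given $(z_1,\dots,z_m)\in Q^\epsilon(m)$, fix a consistent $h$ with $er(h)\ge\epsilon$. By Chebyshev's inequality, $h$ errs on at least $\epsilon'R$ of the remaining points with probability $1-o(1)$, uniformly in $h$. So the lower limit of the averaged left side is at least $\mu^m(Q^\epsilon(m))$.

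Letting $\epsilon'\uparrow\epsilon$ proves (11) in general.

**Stage 4: admissible triples.** Let $A_0=\min(1,K\ln2)$. By concavity of the logarithm on $[1,2]$,

$$A_0(p+q-1)\le K\ln(p+q)\qquad\text{on }D.\tag{15}$$

Since $p^{1/A_0}\le p$, the triple $(1/A_0,\,A_0,\,0)$ is admissible. Substituting it in (11) gives (4).

For (3) we may assume $s<\sigma$, since otherwise the set in question is empty. We first find $A>0$ and $B\ge0$ such that $(s+B)/A=\mathcal E_K(s)$ and

$$\ln p+Aq\le B+K\ln(p+q)\qquad\text{for }(p,q)\in D,\ p>0.\tag{16}$$

If $\sigma\le1$, take $A=\sigma=A_0$ and $B=0$. Then (16) follows from (15) and $\ln p\le p-1\le A_0(p-1)$.

If $\sigma>1$, take $A=e^{\min(s,\,\sigma-1)}$ and $B=A-1-\ln A$. Then $(s+B)/A=\mathcal E_K(s)$ by (2). The function $Aq-K\ln(p+q)$ is convex in $q\in[1-p,1]$, so it suffices to check (16) at the two endpoints.

- At $q=1-p$ it reads $\ln(Ap)\le Ap-1$, which always holds.
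- At $q=1$ it reads $1+\ln A\le K\ln(1+p)-\ln p$. This follows from $1+\ln A\le\sigma$ and (1).

We now check that $(\theta,\,A,\,B+\theta A^2/2)$ is admissible for every $\theta>0$, using $e^{-u}\le1-u+u^2/2$ for $u\ge0$.

- If $p\ge e^{-A}$, then $(p^\theta-1)/\theta\le\ln p+\theta A^2/2$, and (16) applies.
- If $p<e^{-A}$, then $(p^\theta-1)/\theta\le-A+\theta A^2/2$. The left side of (10) is then at most $\theta A^2/2$, while $B\ge0$ and $\ln(p+q)\ge0$.

With $\epsilon=\mathcal E_K(s)+\eta$, estimate (11) for this triple becomes

$$\mu^m(Q^\epsilon(m))\le2\exp\big(-\theta Am\eta+\theta^2A^2m/2\big).$$

The choice $\theta=\eta/A$ gives (3). Q.E.D.
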